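# Rates for estimating the mode of a random density in absence of assumptions on the shape of the peak

Claude

*Autonomous unpublished manuscript*

**Abstract** A compactly supported density on $\mathbb R^d$ of Hölder smoothness $\beta$ is multiplied by $e^Z$ and renormalized. Here $Z$ is a stationary Gaussian field of Matérn type, with smoothness $\beta$ and arbitrarily small fixed amplitude. Nothing is assumed about the peak. We show that the kernel estimator with a cross-validated bandwidth and a kernel of order greater than $\beta$ finds the location of the mode at rate $n^{-\max(1,\beta-1)/(2\beta+d)}$ and its size at rate $n^{-\beta/(2\beta+d)}$. The rates hold in probability under the joint law of field and sample. We prove matching lower bounds for all estimators, except for the location at $\beta=2$, where a factor $\log n$ remains. Thus the exponent for the location is smallest at the classical smoothness $\beta=2$. In mean square the advantage of roughness is reversed: for $\beta\le2$, the optimal mean squared error of the location is $n^{-\beta/(2\beta+d)+o(1)}$.

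## 1 Introduction and assumptions

Since Parzen (1962), the mode $\theta$ of a density $f$ has usually been estimated by maximizing a kernel estimator. Rates for this problem rest on a hypothesis about the shape of the peak. In the classical theory this is a nonsingular Hessian at $\theta$; see, e.g., Müller (1985), Tsybakov (1990) and Klemelä (2005). Herrmann and Ziegler (2003) dropped smoothness and kept only the shape. For a well separated mode on the line with

$$c|x-\theta|^{\rho}\le f(\theta)-f(x)\le c'|x-\theta|^{\tilde\rho}\quad\text{near }\theta,\tag{1}$$

they obtained the a.s. rate $(\log n/n)^{\tilde\rho/((2\tilde\rho+1)\rho)}$. They concluded that an acute peak is easier to locate than a round one, although its size is harder to estimate. For $\rho=\tilde\rho$, Arias-Castro, Qiao and Zheng (2022) showed that the minimax rate in $\mathbb R^d$ is $n^{-1/(2\rho+d)}$.

A worst-case theory needs such a hypothesis, because a density may have two distant peaks of nearly equal height. This leaves open what happens for an ordinary rough curve. Such a curve has competing local maxima at all scales around $\theta$, and it is not clear whether the acuteness of the highest peak outweighs them. We answer this question for densities with a random component, for which the shape of the peak can be derived instead of assumed.

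Let $|\cdot|$ be the maximum norm, $B(x,r)$ the corresponding closed ball, and $I=[0,1]^d$. Fix $\beta>0$. A function belongs to $C^\beta$ if its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded and those of order $k$ are Hölder continuous with exponent $\beta-k$. Let $Z$ be a continuous, centered, stationary Gaussian field on $\mathbb R^d$ whose spectral density $S$ satisfies

$$C_0^{-1}\le(1+|\omega|)^{2\beta+d}S(\omega)\le C_0 .\tag{2}$$

Every Matérn field of smoothness $\beta$ and positive variance qualifies. Let $f_0\in C^\beta(\mathbb R^d)$ be *any* density vanishing outside $I$, and put

$$f=N^{-1}f_0e^Z,\qquad N=\int f_0e^Z .\tag{3}$$

We shall see that $f$ has a.s. a unique mode $\theta$. It is interior to $I$, and $f(\theta)\ge1$. Given $Z$, the observations $X_1,\dots,X_n$ are i.i.d. with density $f$. The symbols $\mathbb P$, $\mathbb E$ and $O_P$ refer to the joint law of $Z$ and the sample.

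Let $K$ be a symmetric $C^\infty$ kernel supported in $B(0,1)$ and of order $\ell>\beta$, i.e., $\int K=1$ and the moments of orders $1,\dots,\ell-1$ vanish. For $\beta<2$, $K$ may be nonnegative. With $K_h=h^{-d}K(\cdot/h)$, let

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_h(\hat\theta_h)=\max_{x\in I}\hat f_h(x).\tag{4}$$

The cross-validated bandwidth $\hat h$ minimizes

$$CV(h)=\int\hat f_h^2-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j)\tag{5}$$

over the set $H_n$ of integer powers of $2$ in $[n^{-1/d},1/\log n]$. Finally, put

$$b_n=n^{-1/(2\beta+d)},\qquad a_n=b_n^{\max(1,\beta-1)}.\tag{6}$$

In Section 2 we show that the cross-validated estimator attains the rate $a_n$ for the location and $b_n^\beta$ for the size, without logarithmic factors (Theorem 1). No estimator is faster, even on an event of small fixed probability (Theorem 2). For the location at $\beta=2$ we prove this only up to a factor $\log n$. For $\beta\le2$ we also determine the exponent of the optimal mean squared error (Theorem 3), and show that (1) holds a.s. whenever $\tilde\rho<\beta<\rho$. Section 3 relates the results to earlier work, and Section 4 treats regression.

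## 2 Main results

Constants $C,c>0$ may change from line to line, and $C_Z,c_Z>0$ may also depend on the path of $Z$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$ and $\partial^k$ for any partial derivative of order $k$.

We use standard facts on Gaussian measures (Bogachev, 1998). To each $u$ in the Cameron–Martin space $\mathcal H$ of $Z$ belongs a centered normal variable $\xi(u)$ with variance $\|u\|_{\mathcal H}^2$ and $\operatorname{Cov}(\xi(u),Z(x))=u(x)$. For measurable $\Psi\ge0$,

$$\mathbb E\Psi(Z+u)=\mathbb E\big[\Psi(Z)\exp\big(\xi(u)-\tfrac12\|u\|^2_{\mathcal H}\big)\big].\tag{7}$$

Every $u\in C_c^\infty$ lies in $\mathcal H$, and $\|u\|_{\mathcal H}^2$ is a constant multiple of $\int|\mathcal Fu|^2/S$, where $\mathcal F$ is the Fourier transform.

For $0<r\le1$, partition $\mathbb R^d$ into the cubes $Q=r(i+[0,1)^d)$, $i\in\mathbb Z^d$. Let $x_Q$ be the center of $Q$, and $Q_r(x)$ the cube containing $x$. For $\psi\in C_c^\infty$, (2) and a change of variables show that

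$$\psi_Q:=r^\beta\psi\big((\cdot-x_Q)/r\big)\quad\text{satisfies}\quad\|\psi_Q\|_{\mathcal H}\le C(\psi).\tag{8}$$

Call a deterministic family $(u_Q)$ *admissible* if $\|u_Q\|_{\mathcal H}\le1$ and $\sup|u_Q|\le r^\beta$ for all $Q$. Thus $(\psi_Q)$ is admissible after division by a constant. We fix $\phi\in C_c^\infty$ with $0\le\phi\le1$, $\phi=1$ on $B(0,\frac12)$, and $\phi(x)=0$ for $|x|\ge1$.

Our basic tool says that near ties are rare, and that the field is not unusually rough at its own maximum. Each statement is used to prove the other.

**Proposition** *Assume (2). Let $g:\mathbb R^d\to[-\infty,\infty)$ be upper semicontinuous, equal to $-\infty$ outside $I$, and finite somewhere. Put $F=g+Z$, let $\theta$ be the lexicographically first maximizer of $F$, and let $D(t)$ be the diameter of $\{F\ge\max F-t\}$. Then*

$$\mathbb P(D(t)>r)\le Ctr^{-\beta}\qquad(t,r>0).\tag{9}$$

*In particular, the maximizer is a.s. unique. For every $r\le1$ and every admissible family,*

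$$\mathbb P\big(|\xi(u_{Q_r(\theta)})|>k\big)\le Ce^{-ck^2}\qquad(k>0).\tag{10}$$

*The constants depend only on $d$, $\beta$ and $C_0$.*

**Proof** *Step 1.* Fix a cube $Q$ of side $r$ and put
$$G_Q=\max F-\sup\{F(x):|x-x_Q|\ge r\}\in[0,\infty].$$
With $\sigma=\|\phi_Q\|_{\mathcal H}$ and $\zeta=\xi(\phi_Q)/\sigma$, write $Z=Z'+\zeta\phi_Q/\sigma$. Then $\zeta$ is standard normal and independent of $Z'$.

Fix $Z'$. Since $\phi_Q$ is maximal on $Q$, increasing $\zeta$ does not move $\theta$ once $\theta\in Q$. So $\{\zeta:\theta\in Q\}$ is empty or a half-line with left endpoint $z_0\ge-\infty$. On this half-line $G_Q$ is either infinite or affine with slope $r^\beta/\sigma$. Hence the part where $G_Q\le t$ has length at most $t\sigma r^{-\beta}$. On the half-line, the normal density is at most its value at $\max(z_0,0)$, which equals $\mathbb E[\zeta^+;\zeta\ge z_0]$. Therefore
$$\mathbb P(\theta\in Q,\ G_Q\le t)\le tr^{-\beta}\,\mathbb E[\xi(\phi_Q)^+;\ \theta\in Q].$$
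If $G_Q>t$, then $D(t)\le2r$. Summation over $Q$ gives

$$\mathbb P(D(t)>2r)\le tr^{-\beta}\mu(r),\qquad\mu(r):=\mathbb E\,\xi(\phi_{Q_r(\theta)})^+ .\tag{11}$$

*Step 2.* Let $(u_Q)$ be admissible, $k>0$ and $\lambda\ge1$. Let $A_Q$ be the set of paths for which $\theta\in Q$ and $D(2kr^\beta)\le\lambda r$. By (7),
$$\mathbb P(Z\in A_Q,\ \xi(u_Q)>k)\le\mathbb E\big[e^{k\xi(u_Q)-k^2};\ Z\in A_Q\big]\le e^{-k^2/2}\,\mathbb P(Z+ku_Q\in A_Q).$$
At the maximizer $\theta$ of $F$, the function $F+ku_Q$ is within $2kr^\beta$ of its own maximum. So $Z+ku_Q\in A_Q$ implies that $Q$ meets $B(\theta,\lambda r)$. For each path this holds for at most $(4\lambda)^d$ cubes. Hence

$$\mathbb P\big(\xi(u_{Q_r(\theta)})>k\big)\le\mathbb P\big(D(2kr^\beta)>\lambda r\big)+(4\lambda)^de^{-k^2/2}.\tag{12}$$

*Step 3.* Fix $r_0\in(0,1)$, and let $\Gamma$ be the supremum of $t^{-1}r^\beta\,\mathbb P(D(t)>r)$ over $t>0$ and $r\ge r_0$. Since $D\le1$, (11) gives
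$$\Gamma\le2^\beta\sup_{r_0/2\le r\le1/2}\mu(r).$$
This is finite, because $\mu(r)$ is at most a constant times the number of cubes meeting $I$. For $r\ge r_0/2$, take $\lambda=2e^{k^2/(4d)}$ in (12). This yields

$$\mathbb P\big(\xi(u_{Q_r(\theta)})>k\big)\le2k\Gamma\lambda^{-\beta}+8^de^{-k^2/4}\le C(1+\Gamma)e^{-ck^2}.\tag{13}$$

Apply this to a constant multiple of $(\phi_Q)$, and integrate the minimum of $1$ and the bound. We obtain $\mu(r)\le C\sqrt{\log(2+\Gamma)}$, and therefore
$$\Gamma\le C\sqrt{\log(2+\Gamma)}.$$
So $\Gamma$ is bounded independently of $r_0$ and $g$, which proves (9). Now (13), applied to $\pm u_Q$, gives (10). $\square$

For the model (3) we take $g=\log f_0$. The next two lemmas control the bias near the random point $\theta$. Write $\Delta_hv=v*K_h-v$.

**Lemma 1** *In the setting of the Proposition, let $1\le p<\infty$ and let $0\le k<\beta$ be an integer. Uniformly in $y\in\mathbb R^d$ and $0<h\le1$,*

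$$\Big\|\sup_{B(\theta+y,h)}|\partial^k\Delta_hZ|\Big\|_p\le Ch^{\beta-k}.\tag{14}$$

*Moreover, for $|y|\le1$ and $0<h\le1$,*

$$\mathbb E|Z(\theta+y)+Z(\theta-y)-2Z(\theta)|\le C|y|^\beta\qquad\text{if }\beta<2,\tag{15}$$

$$\mathbb E\sup_{B(\theta,h)}|\nabla Z-\nabla Z(\theta)|\le Ch\log(2/h)\qquad\text{if }\beta=2.\tag{16}$$

**Proof** Split the spectral representation as $Z=\sum_{j\ge0}Z_j$, where $Z_0$ has the frequencies $|\omega|\le1$ and $Z_j$ those with $2^{j-1}<|\omega|\le2^j$. We claim that, for all integers $k\ge0$ and all $s>0$,

$$\Big\|\sup_{B(\theta+y,s)}|\partial^kZ_j|\Big\|_p\le C(1+2^js)^{d/p}\,2^{j(k-\beta)}.\tag{17}$$

Put $r=2^{-j}$ and $\sigma_j^2=\operatorname{Var}Z_j(0)\le Cr^{2\beta}$. We have $Z_j(x)=\xi(w_x)$ with $w_x=\operatorname{Cov}(Z_j(x),Z_j(\cdot))$. Here $\|w_x\|_{\mathcal H}=\sigma_j$ and $\sup|w_x|\le\sigma_j^2$. So for each $z$ the family $cr^{-\beta}w_{x_Q+z}$ is admissible. If $x^*$ is the center of $Q_r(\theta)$, then (10) gives $\|Z_j(x^*+z)\|_p\le Cr^\beta$, uniformly in $z$.

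Let $\chi$ be a Schwartz function with $\mathcal F\chi=1$ on $B(0,1)$. Convolution with $r^{-d}\chi(\cdot/r)$ reproduces $Z_j$, whence
$$\sup_{B(\theta+y,r)}|\partial^kZ_j|\le Cr^{-k}\int|Z_j(x^*+y+rv)|\,(1+|v|)^{-d-1}\,dv .$$
Minkowski's inequality gives (17) for $s\le r$, and a covering by balls of radius $r$ gives the general case.

Choosing $g$ finite only at the origin shows that (17) also holds with $0$ in place of $\theta$. Taking $p$ large, we see that the series converges a.s. in $C^\alpha$ on bounded sets, for every $\alpha<\beta$.

It suffices to prove (14) for large $p$. By Taylor's formula and (17), a term with $2^jh\le1$ contributes at most $Ch^\ell2^{j(k+\ell-\beta)}$. A term with $2^jh>1$ contributes at most $C(2^jh)^{d/p}2^{j(k-\beta)}$. Both sums are $O(h^{\beta-k})$.

In (15), the $j$-th term contributes at most $C\min(|y|^22^{j(2-\beta)},2^{-j\beta})$. In (16), it contributes at most $Ch$ if $2^jh\le1$, and $C(2^jh)^{d/p}2^{-j}$ otherwise. Summation over $j$ completes the proof. $\square$

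**Lemma 2** *Under (2) and (3) there is an $\varepsilon>0$ such that, on $\mathbb R^d$ and for $0<h\le1$,*

$$\big|\Delta_hf-N^{-1}e^Z(f_0\Delta_hZ+\Delta_hf_0)\big|\le C_Zh^{\beta+\varepsilon},\qquad|\Delta_hf_0|\le Ch^\beta .\tag{18}$$

*If $\beta>2$, then also*

$$|\nabla\Delta_hf-f\,\nabla\Delta_hZ|\le C_Zh^{\beta-1}.\tag{19}$$

*Here $C_Z$ has finite moments of all orders.*

**Proof** Only $x\in[-1,2]^d$ matters. Take a non-integer $\alpha<\beta$ close to $\beta$. For $|y|\le1$ write $Z(x+y)=P(y)+R(y)$ and $f_0(x+y)=P_0(y)+R_0(y)$. Here $P,P_0$ are Taylor polynomials of degree less than $\beta$, $R=O(|y|^\alpha)$ and $R_0=O(|y|^\beta)$. Expanding $e^R$ gives
$$(f_0e^Z)(x+y)=P_0(y)e^{P(y)}+e^{Z(x)}\{R_0(y)+f_0(x)R(y)\}+O\big(|y|^{\alpha+\min(\alpha,1)}\big).$$
The last exponent exceeds $\beta$ if $\alpha$ is close enough to $\beta$. Integrate against $K_h(y)$. The smooth first term gives $(f_0e^Z)(x)+O(h^\ell)$, while $R$ and $R_0$ give $\Delta_hZ(x)$ and $\Delta_hf_0(x)$. This proves (18).

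For $\beta>2$ and a first-order derivative $\partial$,
$$\partial f(x+y)=\big\{N^{-1}(e^Z\partial f_0)(x+y)+f(x+y)\,\partial P(y)\big\}+f(x)\,\partial R(y)+O(|y|^\alpha).$$
The term in braces is of class $C^{\beta-1}$ in $y$, and equals $\partial f(x)$ at $y=0$. Integration against $K_h$ gives (19).

All implied constants are at most $C\exp(C\|Z\|_{C^\alpha([-2,3]^d)})$. This variable has all moments by Fernique's theorem. $\square$

**Theorem 1** *Assume (2) and (3), and let $K$ be as in Section 1. Let $h$ be either deterministic with $h\asymp b_n$, or the cross-validated bandwidth $\hat h$. Then*

$$\hat\theta_h-\theta=O_P(a_n),\qquad\hat f_h(\hat\theta_h)-f(\theta)=O_P(b_n^\beta).\tag{20}$$

**Proof** In Steps 1 to 3, $h\asymp b_n$ is deterministic, so that $(nh^d)^{-1/2}\asymp h^\beta$.

*Step 1: the error near $\theta$.* Let $W=\hat f_h-f*K_h$ and $p>\max(2,d,2d/\beta)$. Given $Z$, Rosenthal's inequality bounds the $L^p$ norm of $h^k\partial^kW(x)$ by $C\{f(\theta)/(nh^d)\}^{1/2}$, for each $k$ and $x$. By the Sobolev inequality on a cube,

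$$\mathbb E\Big[\sup_{B(x,h)}|\partial^kW|^p\,\Big|\,Z\Big]^{1/p}\le C\sqrt{f(\theta)}\;h^{\beta-k}.\tag{21}$$

Since $\theta$ is a function of $Z$, we may take $x=\theta+y$. Put $U=h^\beta+|\Delta_hZ|+|W|/\sqrt{f(\theta)}$. By (14), (18), (21) and a covering,

$$|\hat f_h-f|\le C_ZU,\qquad\Big\|\sup_{B(\theta,2^jh)}U\Big\|_p\le C2^{jd/p}h^\beta\quad(j\ge0),\tag{22}$$

where $C_Z$ has all moments. As $d/p<\beta/2$, it follows that
$$R_n:=\sup_{j\ge0}\ 2^{-j\beta/2}h^{-\beta}\sup_{B(\theta,2^jh)}|\hat f_h-f|=O_P(1).$$

*Step 2: localization.* Let $0<\eta\le1$ and $t_j=\eta2^{3j\beta/4}h^\beta$. By (9), with probability at least $1-C\eta$ we have $D(t_j)\le2^jh$ for all $j\ge0$. Suppose that this holds, and that $2^jh<|\hat\theta_h-\theta|\le2^{j+1}h$ for some $j\ge0$. Then $t_j\le1$ and $f(\hat\theta_h)\le e^{-t_j}f(\theta)$. Using $f(\theta)\ge1$ and $\hat f_h(\hat\theta_h)\ge\hat f_h(\theta)$, we get
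$$t_j/2\le f(\theta)-f(\hat\theta_h)\le2R_n2^{(j+1)\beta/2}h^\beta .$$
Thus $2^{j\beta/4}\le CR_n/\eta$, and so $\hat\theta_h-\theta=O_P(h)$.

The error of the size lies between $(\hat f_h-f)(\theta)$ and $(\hat f_h-f)(\hat\theta_h)$, so it is $O_P(h^\beta)$. This proves (20), except for the location when $\beta>2$.

*Step 3: $\beta>2$.* Now $F$ is twice continuously differentiable on $\{f_0>0\}$. By the theorems of Sard and Fubini, there is a vector $a$ such that $F(x)+a\cdot x$ a.s. has only nondegenerate critical points there. On $I$, the function $a\cdot x$ agrees with an element of $\mathcal H$. By (7), the same property therefore holds for $F$, and $\nabla^2f(\theta)$ is a.s. nonsingular.

By (21), $\sup_I|\partial^2W|=O_P(h^{\beta-2-d/p})$. Taking $p$ large shows that $\nabla^2\hat f_h\to\nabla^2f$ uniformly on $I$, in probability. With probability tending to one,
$$0=\nabla\hat f_h(\hat\theta_h)=\nabla\hat f_h(\theta)+\{\nabla^2f(\theta)+o_P(1)\}(\hat\theta_h-\theta).$$
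Finally, $\nabla\hat f_h(\theta)=\nabla W(\theta)+\nabla\Delta_hf(\theta)=O_P(h^{\beta-1})$ by (14), (19) and (21).

*Step 4: cross-validation.* It suffices to show that $\hat h/b_n$ and $b_n/\hat h$ are $O_P(1)$. Indeed, with probability close to one, $\hat h$ then equals one of a bounded number of deterministic bandwidths of order $b_n$.

Put $M(h)=\int(\Delta_hf)^2+(nh^d)^{-1}\int K^2$. The criterion (5) is the sum of $(nh^d)^{-1}\int K^2$ and a U-statistic with kernel $L_h(x-y)$, where $L_h=(1-\frac1n)K_h*K_h-2K_h$. Note that
$$L_h*f=-f+\Delta_h\Delta_hf-n^{-1}f*K_h*K_h .$$
Apply Hoeffding's decomposition given $Z$. The mean of $CV(h)$ is $M(h)-\int f^2+O(C_Z/n)$. In the linear part, the contribution of $-f$ does not depend on $h$, and the rest has variance at most $C_ZM(h)/n$. The degenerate part has variance at most $C_Z/(n^2h^d)$. Hence $CV(h)=M(h)+c_n+e_n(h)$, where $c_n$ does not depend on $h$ and
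$$\mathbb E[e_n(h)^2\mid Z]\le C_ZM(h)/n\le C_Zh^dM(h)^2 .$$
Since $\sum_{h\in H_n}h^d\to0$, we obtain $M(\hat h)\le(1+o_P(1))\min_{H_n}M$.

By (2),
$$\operatorname{Var}\Delta_hZ(x)=\int|\mathcal FK(h\omega)-1|^2S(\omega)\,d\omega\asymp h^{2\beta}.$$
Together with (18), this gives $M(\hat h)=O_P(b_n^{2\beta})$. In particular, $b_n/\hat h=O_P(1)$.

For the other direction, let $Y_h=f_0\Delta_hZ+\Delta_hf_0$ and $I_0=\{f_0\ge\frac12\}$. For $x\in I_0$, the variable $Y_h(x)$ is normal with standard deviation at least $ch^\beta$. So $\mathbb P(|Y_h(x)|\le sh^\beta)\le Cs$. The set $I_0$ has positive volume, and Markov's inequality for the volume of the set of such $x$ yields
$$\mathbb P\big(\|Y_h\|_{L^2(I_0)}\le sh^\beta\big)\le Cs\qquad(s>0).$$
Use this with $s=\eta\{(b_n/h)^{\beta/2}+h^{\varepsilon/2}\}$ for each $h\in H_n$ with $h\ge b_n$. The exceptional probabilities sum to at most $C\eta$. Since $h\le1/\log n$, the term $h^{\varepsilon/2}$ eventually absorbs the remainder in (18). So, with probability at least $1-C\eta-o(1)$,
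$$M(h)\ge c_Z\,\eta^2(h/b_n)^\beta\,b_n^{2\beta}\quad\text{for all these }h .$$
Hence $\hat h/b_n=O_P(1)$. $\square$

The next theorem shows that these rates cannot be improved on any fixed positive proportion of the curves.

**Theorem 2** *Assume (2) and (3). Put $a_n'=a_n$ if $\beta\ne2$, and $a_n'=a_n/\log n$ if $\beta=2$. Then*

$$\lim_{\eta\to0}\limsup_{n\to\infty}\ \sup_T\ \mathbb P(|T-\theta|\le\eta a_n')=0,\tag{23}$$

$$\lim_{\eta\to0}\limsup_{n\to\infty}\ \sup_V\ \mathbb P(|V-f(\theta)|\le\eta b_n^\beta)=0.\tag{24}$$

*The suprema extend over all estimators based on $X=(X_1,\dots,X_n)$, including those that use $f_0$ and $S$.*

**Proof** We map the event that an estimator succeeds onto many disjoint events of comparable probability.

*Step 1: the maps.* Fix $\psi\in C_c^\infty$, $L\ge1$ and $\delta>0$. For an estimator $T$, $r\le b_n$ and $0\le s\le1$, let
$$\tau_{r,s}(Z,X)=(Z+s\psi_{Q_r(T)},\,X).$$
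We claim that there is a $c>0$, independent of $n,r,s$ and $T$, such that

$$\mathbb P(\tau_{r,s}A)\ge c\,(\mathbb P(A)-\delta)\quad\text{for all events }A\subset\{|T-\theta|\le Lr\}.\tag{25}$$

Split $A$ according to $Q_r(T)$, which depends on $X$ only. With $u=s\psi_{Q_r(T)}$, (7) gives
$$\mathbb P(\tau_{r,s}A)=\mathbb E\big[\exp\{-\xi(u)-\tfrac12\|u\|_{\mathcal H}^2+\Lambda(u)\};\ A\big],\qquad\Lambda(u)=\sum_iu(X_i)-n\log\int e^uf .$$
On $A$ we have $Q_r(T)=Q_r(\theta)+ri$ for one of a bounded number of $i\in\mathbb Z^d$. Fix such an $i$ and consider $u=s\psi_{Q_r(\theta)+ri}$, which depends on $Z$ only. By (8), $\|u\|_{\mathcal H}$ is bounded, and by (10), $\xi(u)$ is uniformly tight. Moreover, $\int uf\le\log\int e^uf\le\int uf+C\int u^2f$, so that

$$\big|\mathbb E[\Lambda(u)\mid Z]\big|+\operatorname{Var}(\Lambda(u)\mid Z)\le Cn\int u^2f\le Cf(\theta)\,nr^{2\beta+d}\le Cf(\theta).\tag{26}$$

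Thus the exponent is bounded below on $A$, outside an event of probability $\delta$. This proves (25).

Now suppose that $A$ has subsets $A_1,\dots,A_J$ with $\mathbb P(A\setminus A_j)\le\delta$, whose images under maps covered by (25) are disjoint. Then

$$\mathbb P(A)\le2\delta+1/(cJ).\tag{27}$$

Below, $A$ is the event in (23) or (24). We choose $\psi$ and $L$ depending on $\delta$ only. For every $J$ we then verify this situation for small $\eta$ and large $n$. That proves the theorem.

*Step 2: location, $\beta<2$.* Let $e$ be the first unit vector. Since $\theta$ is a maximizer,
$$F(\theta)-F(\theta+y)\le2F(\theta)-F(\theta+y)-F(\theta-y).$$
The function $g$ is of class $C^\beta$ near $\theta$. By (15), there is therefore a $\kappa$ such that, for each small $r$, the event $F(\theta)-F(\theta+5re)<\kappa r^\beta$ has probability at least $1-\delta$.

Let $A_j$ be the intersection of $A$ with this event for $r=r_j=8^{-j}b_n$. Take $\psi(y)=\kappa\phi((y-5e)/2)$, $L=1$ and $\eta\le8^{-J}/2$. On $A_j$, the map $\tau_{r_j,1}$ raises $F(\theta+5r_je)$ by $\kappa r_j^\beta$, and hence above the old maximum. So the new mode $\theta'$ lies in the support of the added function, and $2r_j\le|\theta'-T|\le8r_j$. These ranges are disjoint for different $j$, and so are the images.

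*Step 3: location, $\beta\ge2$.* If $\beta>2$, then $\nabla F$ is Lipschitz near $\theta$. If $\beta=2$, this is true of $\nabla g$, and (16) applies to $\nabla Z$. In both cases there is a $\kappa$, independent of $\eta$, such that
$$\sup_{B(\theta,2\eta a_n')}|\nabla F|\le\kappa\eta\,b_n^{\beta-1}$$
with probability at least $1-\delta$ for large $n$.

Let each $A_j$ be the intersection of $A$ with this event. Take $r=b_n$, $L=1$, $\eta\le\frac12$, and $\psi(y)=y_1$ on $B(0,2)$. Use the maps $\tau_{r,j/J}$.

If two images meet, then $A_1$ contains pairs $(Z,X)$ and $(Z+s\psi_{Q_r(T)},X)$ with $s\ge1/J$. Their modes $\theta$ and $\theta'$ both lie within $\eta a_n'$ of $T$. As $\theta'$ is a critical point of $F+s\psi_{Q_r(T)}$, we have $\nabla F(\theta')=-sb_n^{\beta-1}e$. Hence $s\le\kappa\eta$, which is impossible for $\eta<1/(\kappa J)$.

*Step 4: size.* Let $T$ be the estimator of Theorem 1. Choose $L$ such that the event $\{|T-\theta|\le Lb_n,\ f(\theta)\le L\}$ has probability at least $1-\delta$ for large $n$. Let each $A_j$ be its intersection with $A$. Take $r=b_n$ and $0\le\psi\le1$ with $\psi=1$ on $B(0,L+1)$, and use the maps $\tau_{r,j/J}$.

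On $A_1$, adding $s\psi_{Q_r(T)}$ raises $\max F$ by exactly $sb_n^\beta$. It multiplies $N$ by at most $1+Csb_n^{\beta+d}$. For large $n$ it therefore raises $\max f$ by at least $sb_n^\beta/2$. Two images can meet only if this increase is at most $2\eta b_n^\beta$ for some $s\ge1/J$. This is impossible for $\eta<1/(4J)$. $\square$

**Remarks** (a) By Fatou's lemma, (23) implies that every sequence of estimators satisfies $\limsup_n|T_n-\theta|/a_n'>0$ a.s., for almost every density of the form (3).

(b) The exponent $\max(1,\beta-1)/(2\beta+d)$ decreases from $1/d$ to $1/(4+d)$ on $(0,2]$, and then increases to $1/2$. On the line, the familiar $n^{-1/5}$ is thus the slowest of the rates $a_n$. The Ornstein–Uhlenbeck process ($\beta=\frac12$) gives $n^{-1/2}$, and rougher fields give faster rates.

The gain from roughness concerns the typical error. Mean squared error is instead governed by rare near ties between distant peaks.

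**Theorem 3** *Assume (2) and (3). There are $c,r_0>0$ such that, for large $n$ and every estimator $T$,*
$$\mathbb P(|T-\theta|\ge r_0)\ge cb_n^\beta .$$
*If $\beta\le2$ and $h\asymp b_n$ is deterministic, then $\mathbb E|\hat\theta_h-\theta|^2=O(b_n^\beta n^\epsilon)$ for every $\epsilon>0$. Hence, for $\beta\le2$,*
$$\inf_T\mathbb E|T-\theta|^2=n^{-\beta/(2\beta+d)+o(1)}.$$

**Proof** For the upper bound, let $t=b_n^\beta n^\epsilon$ with $\epsilon$ small. By (22) with large $p$, we have $\sup_I|\hat f_h-f|\le t/4$ outside an event of probability $O(1/n)$. In that case $F(\hat\theta_h)\ge F(\theta)-t$, so $|\hat\theta_h-\theta|\le D(t)$. By (9),
$$\mathbb ED(t)^2\le\int_0^12r\min(1,Ctr^{-\beta})\,dr\le Ct\log(2/t).$$

For the lower bound, choose closed cubes $I_1,I_2\subset\{f_0>0\}$ at distance $2r_0>0$. Choose $v\in C_c^\infty$ with $0\le v\le1$, $v=1$ on $I_1$ and $v=0$ on $I_2$. Write $Z=Z'+\zeta v$, where $\zeta=\xi(v)/\|v\|_{\mathcal H}^2$ is independent of $Z'$.

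Let $M_1,M_2,M_3$ be the suprema of $F$ over $I_1$, over $I_2$, and over the rest of $I$. Let $\theta_2$ be the lexicographically first maximizer over $I_2$. Then $M_1-M_2=\zeta-\zeta_0$, where $\zeta_0$, like $\theta_2$, depends on $Z'$ only.

Let $A_0$ be the event, determined by $Z'$, that $M_3<M_2$ for all values $\zeta\in[\zeta_0,\zeta_0+1]$. It contains $\{|M_1-M_2|<1,\ M_3<M_2-2\}$, which is a nonempty open set of paths. Since $\mathcal H\supset C_c^\infty$, the law of $Z$ has full support in $C(I)$. So $\mathbb P(A_0)>0$.

Put $r=b_n$ and $u=\phi_{Q_r(\theta_2)}$. By (10), applied with $g$ set to $-\infty$ outside $I_2$, the variable $\xi(u)$ is tight uniformly in $n$. So there is a $\kappa$ such that, with probability at least $\mathbb P(A_0)/2$, the event $A_0$ occurs and
$$|\zeta_0|+\max_I|Z'|+|\xi(u)-\zeta\langle u,v\rangle_{\mathcal H}|\le\kappa .$$
This joint event is independent of $\zeta$. Its intersection $A$ with $\{0<\zeta-\zeta_0<r^\beta\}$ therefore has probability at least $cr^\beta$.

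On $A$, both $\xi(u)$ and $f(\theta)$ are bounded. The mode of $F$ lies in $I_1$, while for large $n$ that of $F+u$ lies in $I_2$. Let $q(Z)=\mathbb P(|T-\theta|\ge r_0\mid Z)$. As in (26), the Kullback–Leibler divergence $\mathrm{KL}$ between the laws of the sample under $Z$ and $Z+u$ is bounded on $A$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4). Hence $q(Z)+q(Z+u)\ge c$ on $A$.

The map $Z\mapsto Z+u$ preserves $\theta_2$ and is therefore injective. By (7),
$$\mathbb Eq(Z)\ge\mathbb E\big[q(Z+u)\,e^{-\xi(u)-\|u\|_{\mathcal H}^2/2};\ A\big]\ge c\,\mathbb E[q(Z+u);\ A].$$
Also $\mathbb Eq(Z)\ge\mathbb E[q(Z);A]$. Combining the two bounds gives $\mathbb Eq(Z)\ge c\,\mathbb P(A)\ge cb_n^\beta$. $\square$

We now return to condition (1). Following Hunt, Sauer and Yorke (1992), a Borel subset of a Banach space is *prevalent* if some compactly supported probability measure gives full mass to each of its translates. Countable intersections of prevalent sets are prevalent.

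**Corollary** *Let $0<\beta\le2$.*

*(a) Under (2) and (3), a.s., condition (1) holds for all $0<\tilde\rho<\beta<\rho$, with constants depending on the path and on the exponents.*

*(b) A prevalent $g\in C^\beta(I)$ has a unique maximizer $\theta$, and for every $\rho>\beta$ there is a $c>0$ with $g(\theta)-g(x)\ge c|x-\theta|^\rho$ on $I$.*

**Proof** By (9) and the Borel–Cantelli lemma, a.s. $D(j^{-2}2^{-j\beta})\le2^{-j}$ for all large $j$. Hence $F(\theta)-F(x)\ge c_Z|x-\theta|^\rho$ on $I$, for every $\rho>\beta$. This gives the first inequality in (1). The second holds because $f\in C^{\tilde\rho}$, and $\nabla f(\theta)=0$ if $\tilde\rho>1$.

For (b), fix $\beta<\alpha<\beta'<\rho$. The functions with the stated property for this $\rho$ form a countable union of closed sets. Take a field satisfying (2) with index $\beta'$, and condition its law on a large ball of $C^\alpha(I)$. The resulting measure has compact support in $C^\beta(I)$. The argument above applies to every drift $g$, so this measure gives full mass to every translate of the set. Now intersect over rational $\rho>\beta$. $\square$

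## 3 Brief discussion

(a) The Corollary shows that the conditions of Herrmann and Ziegler (2003) describe the typical rough peak. For $d=1$ and $\beta\le2$, their theorem therefore gives the a.s. rate $n^{-1/(2\beta+1)+\epsilon}$ for almost every density (3), for each $\epsilon>0$.

Their allowance for two different exponents is essential here. Near its maximum, a Brownian path behaves like a three-dimensional Bessel process (Williams, 1974), so both inequalities in (1) fail for the exponent $\frac12$. Results for $\rho=\tilde\rho$, such as those of Arias-Castro et al. (2022), do not cover such peaks. Theorem 1 avoids the loss $n^\epsilon$ because it needs control only at distances of order $b_n$ and larger.

(b) For $\beta>2$, $a_n$ is the known minimax rate under a nonsingular Hessian (Tsybakov, 1990), and Step 3 in the proof of Theorem 1 is the classical linearization. In this range our contributions are the strong form of the lower bound and adaptation without loss. In the minimax setting, adaptation costs a logarithmic factor (Klemelä, 2005). It is free here because the density reveals its smoothness, as under the self-similarity conditions of Giné and Nickl (2010).

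The first half of Step 4 in that proof is a simple version of the optimality theorems of Hall (1983) and Stone (1984). Arias-Castro et al. (2022, Section 1.4) point out that it is unclear whether cross-validation is suitable for modes satisfying only local conditions like (1). Theorem 1 shows that it is suitable for the densities (3). It makes no claim about their minimax class.

(c) Uniqueness of Gaussian maximizers is classical; see Kim and Pollard (1990). Step 1 in the proof of the Proposition follows the idea of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). It is close to the anti-concentration inequalities of Chernozhukov, Chetverikov and Kato (2015) and Belloni, Fang and Shen (2024), which involve an expected maximum. Bounding $\mu(r)$ by an expected maximum would cost a factor $\sqrt{\log(1/r)}$, and Steps 2 and 3 remove it.

Ota (2026) gives sharp moment bounds for the diameter of the set of near-maximizers of a general Gaussian process, measured in the canonical pseudometric. Mönch (2026) studies the local structure at the maximum of rough fractional Brownian motion. In optimization with sequentially chosen design, properties of Gaussian maxima are used by Wang, Tan and Scarlett (2022) for Brownian motion and by Iwazaki (2025) for smooth fields. We are not aware of earlier optimal rates for the mode of a rough random density.

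(d) The rates in Theorem 1 refer to the joint law of curve and sample, and need not hold exactly at each fixed curve. We also require $f_0$ to be at least as smooth as the field. At $\beta=2$ we have shown only that the optimal rate for the location lies between $n^{-1/(4+d)}/\log n$ and $n^{-1/(4+d)}$.

## 4 Extensions to regression functions

Let $g\in C^\beta(\mathbb R^d)$, let $Z$ satisfy (2), and let $\theta$ maximize $m=g+Z$ over $I$. We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are uniform on $[-1,2]^d$ and the $\epsilon_i$ are $N(0,\sigma^2)$ with $\sigma>0$. These variables are mutually independent and independent of $Z$. Put
$$\hat m_h(x)=\frac{3^d}n\sum_{i=1}^nY_iK_h(x-X_i),$$
and let $\hat\theta_h$ maximize $\hat m_h$ over $I$.

**Theorem 4** *In this model, on the event that $\theta$ is interior to $I$, Theorem 1 for deterministic $h\asymp b_n$ and Theorem 2 hold with $m,\hat m_h$ in place of $f,\hat f_h$.*

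**Proof** Apply the Proposition and Lemma 1 with $g$ set to $-\infty$ outside $I$. The proofs of Theorems 1 and 2 then need four changes.

1. Lemma 2 is replaced by $\partial^k\Delta_hm=\partial^k\Delta_hZ+O(h^{\beta-k})$ for $k<\beta$, which follows from linearity.
2. For small $h$, the conditional mean of $\hat m_h$ near $I$ is $m*K_h$. The proof of (21) applies to balls meeting $I$, with $f(\theta)$ replaced by $\sigma^2+\max_{[-1,2]^d}m^2$. Only such balls are needed.
3. The log-likelihood ratio is $\Lambda(u)=\sigma^{-2}\sum_i\{u(X_i)\epsilon_i-u(X_i)^2/2\}$. Its conditional mean and variance are $O(nr^{2\beta+d})=O(1)$, which replaces (26).
4. Since $m=F$ on $I$, the passages between $F$ and $f$ are omitted. In particular, the size increases by exactly $sb_n^\beta$ in Step 4 of the proof of Theorem 2.

All other steps are unchanged, after each event is intersected with the event that $\theta$ is interior. $\square$
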